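# THE EXCHANGE RATE BETWEEN TESTS AND PROBES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoefer, Schewior, and Schmand introduced a variant of stochastic probing in which values are never revealed. A test only tells whether an item lies above or below the $c$-quantile of its current conditional distribution. They showed that $k$ tests recover a constant fraction of the value of $k$ exact probes, and they asked how well the optimal testing strategy can be approximated. We prove that the two models are equivalent up to a change of budget: on *every* instance, the optimal value of $k$ tests is within a factor $1\pm o(1)$ of the optimal value of $ck$ adaptive probes. This holds for selecting a single item and, more generally, an independent set in any matroid of rank $o(k)$. As a consequence, optimal testing for a single item admits an efficient polynomial-time approximation scheme. We also treat tests with noisy answers. For selecting one item when every distribution is in ample supply, the equivalence persists, and we determine the exchange rate exactly.

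**Key words.** Stochastic Probing, Testing, Approximation Schemes, Matroids

**MSC codes.** 68W25, 68W40, 62L05, 05B35

## 1. Introduction.

In stochastic probing, a decision maker faces $n$ items with independent random values. She inspects a limited number of them and then makes a selection. A typical example is hiring, where the items are candidates and an inspection is an interview. Most of the theory assumes that one inspection, a *probe*, reveals a value exactly.

Hoefer, Schewior, and Schmand [11] replaced probes by *tests*, which resemble single interview questions. A test compares the value of an item with the $c$-quantile of its conditional distribution, and further tests on the item refine the estimate. Their central question is what it costs to test instead of reveal. We answer this question for each instance separately.

EXAMPLE 1.1. Let $c=1/2$ and let $k$ be a power of two. There are $k$ items, each of value $1$ with probability $1/k$ and $0$ otherwise. Suppose we test an item until an answer is negative or its value is known to be $1$, and then move on. This takes about two tests per item. Hence $k$ tests find a valuable item with probability about $1-e^{-1/2}$, just like $k/2$ probes. ■

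### 1.1. Testing.

There is a set $N$ of $n$ items. Item $i$ has a hidden *position* $U_i$, and the positions are independent and uniform on $(0,1]$. Its value is $X_i=g_i(U_i)$, where $g_i$ is known, non-negative, non-increasing, and integrable. Thus small positions are good. This describes arbitrary independent distributions with finite means, with ties broken at random as in [11]. We write $G_i(q)=\int_0^q g_i$.

Fix a constant $c\in(0,1)$ and let $d=1-c$. If $U_i$ is known to lie in $(x,y]$, a *test* on $i$ is *positive* if $U_i\le x+d(y-x)$ and *negative* otherwise. A *probe* reveals $U_i$. This is equivalent to revealing $X_i$, since a strategy can draw the tie-breaking number itself.

In the end, a strategy selects a set from a downward-closed family $\mathcal F\subseteq 2^N$ and receives the sum of its values. The set may contain uninspected items. We assume that all singletons are feasible. The *rank* $r$ is the largest size of a feasible set, so the problem of [11] is the case $r=1$.

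We denote by $T(k)$ the optimal expected value of an adaptive strategy with at most $k$ tests, and by $P(m)$ that of an adaptive strategy with at most $\lfloor m\rfloor$ probes. Let $\mu=P(0)$, and note that $\mathbf E[X_i]\le\mu$ for all $i$. All asymptotic notation is uniform over instances and depends only on the parameters of the test.

### 1.2. Testing versus Probing.

There are two obstacles to extending Example 1.1 to all instances.

1. A tester has options that a prober lacks. She can touch $k$ items instead of $ck$, postpone decisions, and return to whichever items look best. The upper bound used in [11] grants her one probe per test.
2. A prober can adapt to exact values, which a tester never sees. Adaptivity matters by a constant factor, so passing to a non-adaptive strategy or to the usual linear relaxation loses too much.

### 1.3. Contribution and Outline.

Our main result (Theorem 3.1) is that for every matroid of rank $r$ and all distributions,

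$$T(k)=\Big(1\pm O\big((r/k)^{1/3}\big)\Big)\cdot P(ck).$$

Both directions are proved by simulation. The key idea for the upper bound is that a prober can imitate any tester while paying, essentially, only for the *negative* answers. The tester in the lower bound never returns to an item, so interleaving tests is asymptotically useless.

The theorem addresses the questions of [11] on approximability and on selecting sets. For $r=1$ it yields an efficient polynomial-time approximation scheme (EPTAS) for optimal testing (Theorem 3.3). Neither hypothesis can be dropped: the equivalence fails for a matroid of rank $k$ and for a non-matroid family of rank $2$. Even so, $k$ median tests recover $(1/2-o(1))P(k)$ for every family $\mathcal F$ (Theorem 3.6).

Finally, we allow wrong answers. For $r=1$ and instances with many copies of each distribution, such as i.i.d. items, we show $T(k)=(1\pm o(1))P(\gamma k)$ for an explicit constant $\gamma$ (Theorem 4.1). For example, a median test that errs with probability $1/10$ is worth about $0.28$ probes.

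**Outline.** Section 2 gives both simulations for a special class of distributions. Section 3 reduces the general case to this class and derives the consequences. Section 4 treats noisy tests, and Section 5 lists open problems.

### 1.4. Related Work.

For a single item, Hoefer et al. [11] obtain a fraction $1-e^{-c(1-c)}-o(1)$ of the probing optimum for i.i.d. values, and a constant fraction in general. Their algorithms discard an item at its first negative answer, as ours does for most items. Hoefer and Schewior [10] allow freely chosen thresholds. For $n$ i.i.d. items and $n$ tests they obtain a $1-o(1)$ fraction of the expected maximum, by screening items and refining the few survivors. We use this pattern as well.

Testing is a special case of budgeted Bayesian learning [9]. For that problem, Guha [8] gives a $0.43$-approximation, and a ratio approaching $1-1/e$ when the policies for individual items are short. Adaptive probing for a single item (ProbeMax) has a PTAS due to Fu, Li, and Xu [6] and an EPTAS due to Segev and Singla [16].

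Our reduction for matroids adapts the sparsifier of Dughmi, Kalayci, and Patel [4], which repeatedly removes a maximum-weight basis; see also [7]. Composing guarantees for single items, as in Lemma 2.3, is in the spirit of local approximations for Pandora's box [3, 15].

The noisy test is a step of probabilistic bisection [12], and our contraction estimate is of the type introduced in [1]. The screening rule in Section 4 is the one used to search for a rare coin of known bias [2, 13]. The constant $\gamma$ is known in sequential analysis as Lorden's $L$-number [14]. What we add is that it gives the exchange rate for arbitrary value distributions.

## 2. Flat Distributions.

Let $s\in[1/k,1)$ be a power of $d$ and let $B\subseteq N$. An instance is *$(s,B)$-flat* if $g_i$ is constant on $(s,1]$ for every $i\notin B$. In this section we prove the equivalence for flat instances. The family $\mathcal F$ is arbitrary.

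THEOREM 2.1. *Suppose $\delta=(s+|B|/k)\log(2/s)+k^{-1/3}$ is below a sufficiently small constant. Then every $(s,B)$-flat instance satisfies $T(k)=(1\pm O(\delta))P(ck)$.*

We begin with two facts about probing budgets.

LEMMA 2.2. *Let $1\le m\le m'$ be integers.*

(a) *$P(m)\ge (m/m')P(m')$.*

(b) *If a strategy always uses at most $m'$ probes, and uses more than $m$ with probability at most $\eta$, then its value is at most $P(m)+\eta P(m')$.*

*Proof.* (a) Take a strategy with $m'$ probes. Execute a uniformly random set of $m$ of its steps, and answer the others with fresh uniform numbers. The simulated run is independent of this set. Hence each probed item that is selected has its simulated value with probability at least $m/m'$. Unprobed items keep their expectation.

(b) Stop the strategy just before probe $m+1$ and select the best feasible set of probed items. This set is worth at least the part of the original selection that lies among these $m$ items. The remaining items are independent of the past. So the rest of the original selection has conditional expected value at most $P(m')$. ∎

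### 2.1. Simulating Tests by Probes.

**Algorithm $\mathrm{ALG}_{\mathrm{lazy}}$.** We are given a strategy with $k$ tests. First probe all of $B$ and set $\tilde U_i=U_i$ for $i\in B$. For every $i\notin B$, draw an independent *decoy* $D_i$ uniformly from $(s,1]$ and define

$$\tilde U_i=\begin{cases}U_i&\text{if }U_i\le s,\\ D_i&\text{otherwise.}\end{cases}$$

Run the tester on the positions $\tilde U_i$ and make the same selection. Tests on a probed item are easy to answer, because $\tilde U_i$ is known. An unprobed item has received only positive answers, so its $j$-th test asks whether $\tilde U_i\le d^j$. If $D_i\le d^j$, answer positively without probing. This is correct since $\tilde U_i\le D_i$. Otherwise, probe $i$ and then answer.

*Proof of the upper bound in Theorem 2.1.* The $\tilde U_i$ are independent and uniform, and flatness gives $g_i(\tilde U_i)=g_i(U_i)$ for all $i$. Hence $\mathrm{ALG}_{\mathrm{lazy}}$ has exactly the value of the tester.

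It makes at most $k$ probes outside $B$. Each of them either finds $U_i\le s$ or is followed by a negative answer. Given the earlier probes, a probe finds $U_i\le s$ with probability $s$. Given the earlier answers, an answer is negative with probability $c$. By the Azuma–Hoeffding inequality, the number of probes exceeds

$$|B|+(c+s)k+2k^{2/3}=(1+O(\delta))\,ck$$

with probability at most $2\exp(-2k^{1/3})$. It never exceeds $|B|+k$. Lemma 2.2 now gives $T(k)\le(1+O(\delta))P(ck)$. ∎

### 2.2. Simulating Probes by Tests.

We replace each probe by a short sequence of tests. Much of the expected value may come from events that are too rare for any such sequence to identify. We handle these events by alarms.

A *reader* for item $i$ is a randomized procedure that applies at most $O(\log k)$ tests to $i$ and outputs a *report* $Y_i$ that is uniformly distributed on $(0,1]$. It may also raise an *alarm*, an event $A_i$ of probability at most $k^{-3}$. For $\alpha\le1$, the reader is *$\alpha$-faithful* if every measurable $\varphi:(0,1]\to[0,1]$ satisfies

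$$\mathbf E\big[X_i\cdot\max\{\mathbf 1_{A_i},\varphi(Y_i)\}\big]\ \ge\ \alpha\int_0^1 g_i\varphi-\frac{\mu}{k^2}.\tag{2.1}$$

LEMMA 2.3. *Let $m\le k$. Suppose every item has an $\alpha$-faithful reader, and the readers of any at most $m$ items together use at most $k-k^{2/3}$ tests in expectation. Then a strategy $\pi$ with $m$ probes and value $\mathrm{val}(\pi)$ yields a strategy with $k$ tests and value at least $\alpha\,\mathrm{val}(\pi)-O(\mu/k)$.*

*Proof.* First ignore the budget. Run $\pi$, and whenever it probes $i$, run the reader and pass $Y_i$ to $\pi$. The reports are independent and uniform, so the run of $\pi$ has its usual distribution. Let $S$ be its selection and $\mathcal A$ the set of probed items that raise an alarm. We claim that

$$\mathbf E\Big[\sum_{i\in S\cup\mathcal A}X_i\Big]\ge\alpha\,\mathrm{val}(\pi)-\mu/k.$$

Imagine that all readers are run in advance. Fix $i$, and condition on the coins of $\pi$ and on the reports of all other items. This determines whether $i$ is probed. If it is not, then $i$ contributes equally to the left side and to $\mathrm{val}(\pi)$. If it is, the indicator of $i\in S$ is a function $\varphi(Y_i)$, and (2.1) applies. Summing over $i$ proves the claim, since at most $k$ items are probed.

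The tester selects $S$ if $\mathcal A=\emptyset$, and otherwise only the first item of $\mathcal A$. An alarm in step $t$ loses at most the values of the other probed items and the value of the unprobed part of $S$. Items not yet read are independent of the past. Hence each of these at most $m$ terms, multiplied by the indicator of an alarm in step $t$, has expectation at most $k^{-3}\mu$. The total loss is at most $m^2k^{-3}\mu\le\mu/k$.

Finally, the tester gives up if the budget runs out. By the Azuma–Hoeffding inequality, this has probability $\exp(-\Omega(k^{1/3}/\log^2k))$. A test multiplies the conditional density of a position by at most a constant, and each item gets $O(\log k)$ tests. So, given all answers, every feasible set has expected value at most $k^{O(1)}\mu$. Giving up therefore costs $O(\mu/k)$. ∎

**Algorithm $\mathrm{ALG}_{\mathrm{read}}$.** Let $\sigma$ be the largest power of $d$ that is at most $k^{-3}$. Test item $i$ until its interval $(x,y]$ satisfies one of the following conditions:

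(i) $(x,y]=(0,\sigma]$, in which case an alarm is raised;

(ii) $y\le(1+s)x$;

(iii) $i\notin B$ and $x\ge s$.

Draw $Z$ uniformly from $(x,y]$. If $(1+s)Z\le1$, report $Y_i=(1+s)Z$. Otherwise, report a fresh uniform number.

*Proof of the lower bound in Theorem 2.1.* The number of tests up to the first negative answer is $O(\log k)$ and has expectation at most $1/c$. After this answer the interval is $(d^j,d^{j-1}]$ for some $j$, and $O(\log(2/s))$ further tests achieve (ii). For $i\notin B$, further tests are needed only if $U_i\le s$. So the expected number of tests is at most $1/c+O(s\log(2/s))$ for $i\notin B$, and it is $O(\log(2/s))$ for $i\in B$.

The sample $Z$ is uniform on $(0,1]$. Let $\mathcal E$ be the event $(1+s)Z\le 1$. It has probability $1/(1+s)$, and $Y_i$ is uniform both given $\mathcal E$ and given its complement.

On $\mathcal E\setminus A_i$ we have $X_i\ge g_i(Y_i)$. In case (ii) this follows from $U_i\le Y_i$, and in case (iii) from flatness. Moreover, $A_i\subseteq\mathcal E$ and

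$$\mathbf E[X_i\mathbf 1_{A_i}]=\mathbf E[g_i(Z)\mathbf 1_{A_i}]\ge\mathbf E[g_i(Y_i)\mathbf 1_{A_i}].$$

Thus the left side of (2.1) is at least $\mathbf E[g_i(Y_i)\varphi(Y_i)\mathbf 1_{\mathcal E}]=\frac1{1+s}\int g_i\varphi$.

Lemma 2.3 therefore applies with $\alpha=1/(1+s)$ and $m=(1-O(\delta))ck$. By Lemma 2.2(a), $T(k)\ge(1-O(\delta))P(ck)$. ∎

## 3. General Distributions.

We now remove the assumption on the distributions.

THEOREM 3.1. *There is a constant $C=C(c)$ such that for every matroid $\mathcal F$ of rank $r$, all distributions, and all $k\ge Cr$,*

$$|T(k)-P(ck)|\le C\,(r/k)^{1/3}\,P(ck).$$

We place the instance between two flat ones. Given $s\in(0,1)$ and $B\subseteq N$, let $t_i=g_i(s)$. For $i\notin B$, obtain $g_i^+$ and $g_i^-$ from $g_i$ by replacing its values on $(s,1]$ with $t_i$ and with $0$, respectively. For $i\in B$, let $g_i^\pm=g_i$. We mark all quantities of these two instances by the same superscripts. Tests and probes depend only on positions, so

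$$T^-\le T\le T^+\qquad\text{and}\qquad P^-\le P\le P^+.\tag{3.1}$$

The next lemma shows that a small set $B$, constructed as in [4], makes the two instances almost equal.

LEMMA 3.2. *For every matroid of rank $r$ and every $s\in(0,1)$, there is a set $B$ of at most $r\lceil 2\ln(1/s)/s\rceil$ items such that $P^+(m)\le P^-(m+|B|+r)+s\mu$ for all $m$.*

*Proof.* Let $M=\lceil2\ln(1/s)/s\rceil$. For $j=1,\dots,M$, let $B_j$ be the greedy basis of $N\setminus(B_1\cup\dots\cup B_{j-1})$ for the weights $t_i$. Set $B=B_1\cup\dots\cup B_M$.

Fix $x\ge0$ and let $N_x=\{i:t_i>x\}$. With $\mathrm{rk}$ denoting the rank function, define

$$O_j=N_x\setminus(B_1\cup\dots\cup B_j),\qquad R_j=\{i\in N_x\setminus O_j:U_i\le s\},$$

$$\Delta_j(x)=\mathrm{rk}(R_j\cup O_j)-\mathrm{rk}(R_j).$$

By the greedy rule, $B_j\cap N_x$ spans $O_{j-1}$. It therefore contains $\Delta_{j-1}(x)$ items that are independent after contracting $R_{j-1}$. Given $R_{j-1}$, each of them enters $R_j$ with probability $s$. So $\mathrm{rk}(R_j)$ exceeds $\mathrm{rk}(R_{j-1})$ by at least $s\Delta_{j-1}(x)$ in expectation. Since $R_j\cup O_j\subseteq R_{j-1}\cup O_{j-1}$, we get $\mathbf E[\Delta_j(x)]\le(1-s)\mathbf E[\Delta_{j-1}(x)]$. Hence $\mathbf E[\Delta_M(x)]\le s^2\,\mathrm{rk}(N_x)$.

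Let $\Delta=\int_0^\infty\Delta_M(x)\,dx$. Using $st_i\le\mathbf E[X_i]$, we obtain

$$\mathbf E[\Delta]\le s^2\sum_{i\in B_1}t_i\le s\mu.$$

Now consider any set $Q\supseteq B$, and let $Q_x^\pm=\{i\in Q:X_i^\pm>x\}$. Then $R_M\subseteq Q_x^-$ and $Q_x^+\subseteq Q_x^-\cup O_M$. Submodularity gives $\mathrm{rk}(Q_x^+)-\mathrm{rk}(Q_x^-)\le\Delta_M(x)$. The best independent subset of $Q$ has value $\int_0^\infty\mathrm{rk}(Q_x^\pm)\,dx$ in the respective instance. These two values thus differ by at most $\Delta$, simultaneously for all $Q\supseteq B$.

Finally, run any strategy with $m$ probes for $g^+$, and also probe $B$ and the set it selects. Then select the best independent set of probed items with respect to $g^-$. This loses at most $\Delta$. ∎

*Proof of Theorem 3.1.* Let $\varepsilon=(r/k)^{1/3}$, and let $s$ be the largest power of $d$ that is at most $\varepsilon^{3/2}$. The set $B$ of Lemma 3.2 has size $O(k\varepsilon^{3/2}\log(1/\varepsilon))$. Both $g^+$ and $g^-$ are $(s,B)$-flat, with $\delta=O(\varepsilon)$. By Theorem 2.1,

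$$T^+(k)\le(1+O(\varepsilon))P^+(ck)\qquad\text{and}\qquad T^-(k)\ge(1-O(\varepsilon))P^-(ck).$$

Lemmas 3.2 and 2.2(a), together with $\mu\le P^+(ck)$, give $P^+(ck)\le(1+O(\varepsilon))P^-(ck)$. The theorem follows from (3.1). ∎

### 3.1. An Approximation Scheme.

Here $c$ is rational and the distributions are discrete and explicitly given.

THEOREM 3.3. *Let $r=1$. For every $\varepsilon>0$, there is a randomized testing algorithm with expected value at least $(1-\varepsilon)T(k)$. Its running time is $f(\varepsilon)$ times a fixed polynomial in $k$ and the input size.*

*Proof.* It suffices to achieve error $O(\varepsilon)$ for small $\varepsilon$. We use the following result of Segev and Singla [16, Theorem 1.2]. Among adaptive strategies that make $m$ probes and select the best probed item, a $(1-\varepsilon)$-approximation can be computed in time $f(\varepsilon)$ times a fixed polynomial. The optimum in this class is at least $P(m-1)$.

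Suppose $k\ge\varepsilon^{-3}$. Compute $B$ and $g^-$ as in the proof of Theorem 3.1. Apply the cited result to $g^-$ with the budget $m$ from Section 2.2. Simulate the resulting strategy using Lemma 2.3 and $\mathrm{ALG}_{\mathrm{read}}$. This takes polynomial time, because only the discrete variables $g_i^-(Y_i)$ have to be sampled. The value is at least $(1-O(\varepsilon))P^-(ck)\ge(1-O(\varepsilon))T(k)$.

Suppose $k<\varepsilon^{-3}$. Then $k$ tests split $(0,1]$ into $2^k$ intervals, and an item matters only through its mean on each of them. These means are at most $\mu/\min\{c,d\}^k$. Round them down to multiples of $\varepsilon\mu$. This changes the value of any strategy by at most $\varepsilon\mu\le\varepsilon T(k)$. The number of distinct rounded items is now bounded in terms of $\varepsilon$, and $k+1$ items of each kind suffice. Solve the remaining instance by exhaustive search. ∎

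### 3.2. Beyond Matroids of Small Rank.

The following examples show that Theorem 3.1 needs both a bound on the rank and an assumption on the family.

EXAMPLE 3.4. There are $2k$ items, each of value $1$ with probability $d$ and $0$ otherwise. Any $k$ items may be selected. Here a test reveals the value, and $P(m)=dk+cdm$ for integers $m\le k$. Thus $T(k)=dk(1+c)$, whereas $P(ck)\le dk(1+c^2)$. ■

EXAMPLE 3.5. Let $c=1/2$ and let $k$ be a power of two. There are $k$ stars, each with one center and two leaves. Values are $0$ or $1$. A center has value $1$ with probability $1/2$, and a leaf with probability $1/k$. A maximal feasible set consists of a center and one of its leaves, so $r=2$. Call a leaf *live* if its center has value $1$.

A tester spends one test on each center and fewer than two in expectation on each live leaf. With probability $1-o(1)$ she resolves $(1/3-o(1))k$ live leaves. Hence $T(k)\ge2-e^{-1/3}-o(1)$, which exceeds $1.28$ for large $k$.

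Now consider a prober. A leaf probed before its center is live with probability $1/2$. Probing a center uncovers at most one unprobed live leaf in expectation. So, in expectation, at most half of the probes go to live leaves. Obtaining value $2$ requires a live leaf of value $1$, and therefore $P(k/2)\le5/4+1/k$. ■

For general families, a guarantee at equal budgets survives.

THEOREM 3.6. *Let $\theta=\min\{c,1-c\}$. For every downward-closed family, $T(k)\ge(\theta-O(k^{-1/3}))P(k)$. For $c\le1/2$, the constant $\theta$ is best possible.*

*Proof.* We construct a $\theta$-faithful reader. Take $\sigma$ as in $\mathrm{ALG}_{\mathrm{read}}$. With probability $\theta$ the reader is *active*: it tests until an answer is negative or the interval is $(0,\sigma]$. Otherwise it makes no test. It uses at most $\theta/c\le1$ tests in expectation. Let $\hat X$ be the conditional expectation of $X_i$ given the answers if the reader is active, and $0$ otherwise. Let $\bar g$ be $g_i$ with its values on $(0,\sigma]$ replaced by their mean.

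We claim that, for uniform $Y$ and all $x\ge0$,

$$\mathbf E[(\hat X-x)^+]\ge\mathbf E[(\theta\bar g(Y)-x)^+].$$

Let $q=\Pr[\theta\bar g(Y)>x]$. We may assume $q>0$. Then $q\ge\sigma$, and the right side equals $\theta G_i(q)-xq$. Let $q'\le1$ be the smallest power of $d$ with $q'\ge q$. The reader observes whether it is active and $U_i\le q'$. This event has probability $\theta q'\le q$. So the left side is at least $\theta G_i(q')-x\theta q'\ge\theta G_i(q)-xq$, as claimed.

Strassen's theorem [17] states that if non-negative integrable variables satisfy $\mathbf E[(V-x)^+]\ge\mathbf E[(V'-x)^+]$ for all $x\ge 0$, they can be coupled with $\mathbf E[V\mid V']\ge V'$. We can therefore draw a uniform report $Y_i$, using only $\hat X$ and fresh coins, such that

$$\mathbf E[X_i\mid Y_i]\ge\mathbf E[\hat X\mid Y_i]\ge\theta\bar g(Y_i).$$

Raise an alarm if $Y_i\le\sigma$. With $\psi=\max\{\mathbf 1_{(0,\sigma]},\varphi\}$, the left side of (2.1) is at least $\theta\int\bar g\psi=\theta\int g_i\psi\ge\theta\int g_i\varphi$. Now apply Lemma 2.3 with $m=\lfloor k-k^{2/3}\rfloor$, and then Lemma 2.2(a).

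For tightness, take $r=1$ and $k+1$ items of value $1$ with probability $k^{-2}$ and $0$ otherwise. Then $P(m)=(1-o(1))(m+1)/k^2$ for integers $m\le k$, and Theorem 3.1 gives $T(k)/P(k)\to c$. ∎

## 4. Noisy Testing.

Fix constants $0<b<a<1$. Let $F$ be the conditional distribution function of $U_i$ given all earlier answers, and let $F(u^*)=d$. A *noisy test* is positive with probability $a$ if $U_i\le u^*$, and with probability $b$ otherwise. The noise is independent across tests. In this section, $T(k)$ refers to noisy tests and $r=1$.

Given the past, every answer is positive with probability $p=da+cb$. By Bayes' rule, an answer multiplies the conditional density on $(0,u^*]$ by a factor $\xi$, which is $a/p$ if the answer is positive and $(1-a)/(1-p)$ otherwise. Let $W_j$ be the product of $j$ independent copies of $\xi$, and define

$$\gamma=\exp\Big(-\sum_{j\ge1}\frac{\mathbf E[\min\{1,W_j\}]}{j}\Big).$$

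For $a=1$ and $b=0$, the $j$-th expectation is $d^j$ and the formula gives $\gamma=c$. We call an instance *abundant* if every distribution that occurs is shared by at least $k+1$ items.

THEOREM 4.1. *Consider noisy tests and $r=1$.*

(a) *Every abundant instance satisfies $T(k)=(1\pm o(1))P(\gamma k)$.*

(b) *Every instance satisfies $T(k)\ge(\gamma-o(1))P(k)$, and the constant $\gamma$ is best possible.*

We first give another expression for $\gamma$. Note that $\mathbf E[\xi]=1$ and $\rho:=\mathbf E[\sqrt\xi]<1$. Let $\tau$ be the first $j\ge1$ with $W_j\le1$, and let $h=1-\mathbf E[W_\tau]$. The Baxter–Spitzer identity [5, Chapter XVIII] for the random walk $\ln W_j$ states that, for $0<z<1$ and $\beta\ge0$,

$$1-\mathbf E[z^\tau W_\tau^\beta]=\exp\Big(-\sum_{j\ge1}\frac{z^j}{j}\,\mathbf E\big[W_j^\beta\mathbf 1_{W_j\le1}\big]\Big).$$

Take $\beta=1$ and let $z\to1$. Then take $\beta=0$, divide by $1-z$, and let $z\to1$. This gives

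$$h=\exp\Big(-\sum_j\tfrac1j\mathbf E[W_j\mathbf 1_{W_j\le1}]\Big),\qquad \mathbf E[\tau]=\exp\Big(\sum_j\tfrac1j\Pr[W_j>1]\Big).$$

Hence $\gamma=h/\mathbf E[\tau]$.

For the rest of the section, let $s=k^{-1/2}$ and take $B$ from Lemma 3.2. Then $|B|=O(\sqrt k\log k)$, and Lemmas 3.2 and 2.2(a) give

$$P^\pm(m)=(1\pm o(1))P(m)\qquad\text{for }m=\Theta(k).\tag{4.1}$$

The *weight* $W$ of an item is the product of the factors $\xi$ of its answers. As long as all its tests were applied at weight at most $d/s$, their thresholds were at least $s$, and its conditional density on $(0,s]$ equals $W$.

### 4.1. Simulating Probes by Noisy Tests.

The proof of Lemma 2.3 applies to noisy tests without change. We use it for the instance $g^-$. Let $\sigma=k^{-4}$, and let $\Lambda=\lceil C\log k\rceil$ for a sufficiently large constant $C$. Our readers are built from two steps.

*Screening.* Test the item, and after each test proceed as follows. If $W\le1$, reject it. Otherwise, accept it if $W>d/s$ or if $\Lambda$ tests have been made. In all other cases, test again.

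Screening takes at most $\mathbf E[\tau]$ tests in expectation. Since $W$ is a martingale, it accepts with probability at most $s/d+\rho^\Lambda=O(s)$. Given $U_i=u\le s$, it rejects with probability $\mathbf E[W_\tau\mathbf 1_{\text{reject}}]\le1-h$, which does not depend on $u$. By discarding accepted items with a suitable probability, we make this conditional acceptance probability exactly $h$.

*Refinement.* Apply $\Lambda$ further tests to an accepted item. If $F(\sigma)>d$ at the start or after any of these tests, stop and raise an alarm. Since $F(\sigma)$ is a martingale, an alarm has probability at most $\sigma/d$.

At the end, let $Z$ be a sample from the conditional distribution of $U_i$. Jointly with the answers, $Z$ has the same law as $U_i$. The next lemma is proved in Appendix A.

LEMMA 4.2. *Let $\mathcal C$ be the event that item $i$ is accepted, either after screening or without it. For every measurable $\varphi:(0,1]\to[0,1]$,*

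$$\mathbf E\big[X_i\max\{\mathbf 1_{A_i},\varphi(Z)\}\mathbf 1_{\mathcal C}\big]\ge\mathbf E\big[g_i(Z)\varphi(Z)\mathbf 1_{\mathcal C}\big]-\mu/k^3.$$

*Proof of the lower bounds in Theorem 4.1.* An item in $B$ is accepted without screening, refined, and reported as $Z$. This reader is $1$-faithful, and all of $B$ needs only $o(k)$ tests.

For (b), an item $i\notin B$ is screened with probability $1/\mathbf E[\tau]$ and refined if accepted. The report is $Z$ in all cases. Given $Z=u\le s$, the item was accepted with probability $h/\mathbf E[\tau]=\gamma$. As $g_i^-$ vanishes on $(s,1]$, Lemma 4.2 shows that the reader is $\gamma$-faithful. It uses at most $1+o(1)$ tests in expectation. Apply Lemma 2.3 with $m=(1-o(1))k$, followed by (4.1) and Lemma 2.2(a).

For (a), adding further copies changes neither $T(k)$ nor $P(m)$ for $m\le k$. So we may give each item $i\notin B$ its own group of $\lceil1/h\rceil$ copies. Draw $\ell\in\{\lfloor1/h\rfloor,\lceil1/h\rceil\}$ with mean $1/h$. Screen up to $\ell$ copies, stop at the first accepted one, and refine it. This copy represents $i$. If none is accepted, or if the group is never read, the first copy represents $i$.

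On the event that a copy is accepted, its sample $Z$ has constant density

$$\alpha=h\cdot\mathbf E[\text{number of screened copies}]\in[1-O(s),1]$$

on $(0,s]$. Report $Z$ if a copy is accepted and $Z\le s$. Otherwise, report a fresh number from the distribution that makes the report uniform overall. By Lemma 4.2, this reader is $\alpha$-faithful. It uses at most $\mathbf E[\tau]/h+o(1)=1/\gamma+o(1)$ tests in expectation.

Groups have constant size, so they only change the constant in the error term of Lemma 2.3. Apply that lemma with $m=(1-o(1))\gamma k$, followed by (4.1) and Lemma 2.2(a). ∎

### 4.2. Simulating Noisy Tests by Probes.

A noisy answer never rules out a good position, so $\mathrm{ALG}_{\mathrm{lazy}}$ no longer works. Instead, we probe fresh copies at a steady rate and attach the good ones to the items being tested. The rate is governed by a potential, which we construct in Appendix B.

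LEMMA 4.3. *There are a constant $C'$ and a function $H:[0,\infty)\to[0,\infty)$ with $H(1)=0$ such that, for all $w$,*

$$w-C'\sqrt w\le H(w)\le w\qquad\text{and}\qquad0\le\mathbf E[H(w\xi)]-H(w)\le\gamma.$$

*Proof of the upper bounds in Theorem 4.1.* Consider an abundant instance. We may assume that every distribution has more than $k$ copies outside $B$. We simulate a tester for $g^+$. First probe $B$, and generate the answers for these items from their positions.

Let $K=k^{1/4}$. An item $i\notin B$ may hold a *witness*, which is a probed copy of $i$ with position at most $s$. Until its weight $W$ has reached $K$, we maintain the following invariant. Given all simulated answers, and independently across items, $i$ holds a witness with probability $sH(W)$, and the position of the witness is uniform on $(0,s]$. This is true initially, because $H(1)=0$.

Suppose $i$ is tested in this phase. If it holds no witness, probe a fresh copy outside $B$ with probability

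$$\frac{\mathbf E[H(W\xi)]-H(W)}{1-sH(W)}\le\frac{\gamma}{1-sK},\tag{4.2}$$

where the expectation is over $\xi$ alone. The copy becomes the witness if its position is at most $s$. Now $i$ holds a witness with probability $s\,\mathbf E[H(W\xi)]$.

Consider the joint law in which the answer is positive with probability $p$ and, given the answer, a witness exists with probability $sH(W\xi)$. Its marginal for the witness is the one just obtained. Draw the answer from this law, conditioned on whether $i$ holds a witness. The answer then has the correct distribution, and the invariant is preserved.

When the weight first reaches some $W\ge K$, we fix a simulated position $\tilde U_i$ with the correct conditional distribution. That distribution has density $W\ge H(W)$ on $(0,s]$. So we can use the position of the witness if there is one, and otherwise sample from the remaining part of the distribution. All later answers for $i$ are generated from $\tilde U_i$.

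Suppose the tester selects $i$. If $i\in B$, we select $i$. Otherwise we select its witness, or any copy outside $B$ if there is none. In the instance $g^+$, this always yields at least $t_i$. There are two cases.

- If $\tilde U_i$ was fixed, the tester gets $g_i^+(\tilde U_i)$. This exceeds $t_i$ only if $\tilde U_i\le s$. Given such a position and all answers, the position belongs to a witness with probability $H(W)/W\ge1-C'/\sqrt K$.
- Otherwise, the conditional expected value of the tester is at most $t_i+KG_i(s)$. Probing $\lfloor1/s\rfloor$ copies of $i$ yields $\Omega(G_i(s)/s)$. Hence $KG_i(s)=O(Ks)P(\gamma k)=o(1)P(\gamma k)$.

Thus the simulation loses only an $o(1)$ fraction of the tester's value, plus $o(1)P(\gamma k)$. It never uses more than $|B|+k$ probes. By (4.2) and the Azuma–Hoeffding inequality, it uses at most $(1+o(1))\gamma k$ probes with probability $1-o(1)$. Lemma 2.2 and (4.1) give

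$$T(k)\le T^+(k)\le(1+o(1))P(\gamma k).$$

Applying this to the instance at the end of the proof of Theorem 3.6 shows that the constant in (b) is best possible. ∎

## 5. Conclusion.

For matroids of sublinear rank, a test for the $c$-quantile is asymptotically worth exactly $c$ probes on every instance. Approximation algorithms for probing therefore carry over to testing with vanishing loss.

Three questions remain open. We do not know whether computing an exactly optimal testing strategy is NP-hard. Example 3.5 rules out the equivalence for general families, but it may hold for matchings of size $o(k)$. Finally, for noisy tests on instances that are not abundant, we have determined only the worst-case ratio, and a description of the optimum on each instance is missing.

## Appendix A. Proof of Lemma 4.2.

Fix $u\in(0,1)$ and consider one test. Let $p_1$ and $p_2$ be the probabilities of a positive answer given $U_i\le u$ and given $U_i>u$, respectively. If $F(u)\le d$, then $p_1-p_2=(a-b)c/(1-F(u))$. Otherwise $p_1-p_2=(a-b)d/F(u)$. In both cases $p_1-p_2\ge(a-b)\min\{c,d\}$.

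By Bayes' rule, the test multiplies $\sqrt{F(u)(1-F(u))}$ in expectation by

$$\sqrt{p_1p_2}+\sqrt{(1-p_1)(1-p_2)}\le\sqrt{1-(p_1-p_2)^2}\le\lambda$$

for a constant $\lambda<1$. On $\mathcal C\setminus A_i$, all $\Lambda$ refinement tests are made. So the final distribution function satisfies

$$\mathbf E\big[F(u)(1-F(u))\mathbf 1_{\mathcal C\setminus A_i}\big]\le\lambda^\Lambda.\tag{A.1}$$

Nothing is lost on $A_i$, because $\mathbf E[X_i\mathbf 1_{A_i}]=\mathbf E[g_i(Z)\mathbf 1_{A_i}]$. On $\mathcal C\setminus A_i$, the loss is at most

$$(g_i(Z)-g_i(U_i))^+\le g_i(Z)\mathbf 1_{Z\le\sigma}+\int_0^{g_i(\sigma)}\mathbf 1_{g_i(Z)>x\ge g_i(U_i)}\,dx.$$

Given the answers, $Z$ and $U_i$ are independent with distribution function $F$. So each indicator in the integral has conditional expectation $F(u)(1-F(u))$ for some $u$ that depends only on $x$. Since $g_i(\sigma)\le\mu/\sigma$, (A.1) bounds the contribution of the integral by $\lambda^\Lambda\mu/\sigma$.

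For the first term, every threshold used was at least $\sigma$, so the conditional density is constant on $(0,\sigma]$. Without an alarm we also have $F(\sigma)\le d$. The conditional expectation of the first term is therefore

$$F(\sigma)\frac{G_i(\sigma)}{\sigma}\le F(\sigma)(1-F(\sigma))\frac{\mu}{c\sigma}.$$

By (A.1), the total loss is at most $(1+1/c)\lambda^\Lambda\mu/\sigma$. This is at most $\mu/k^3$ when $C$ is large enough. ∎

## Appendix B. Proof of Lemma 4.3.

For $w\ge1$, let $\tau_w$ be the first $j\ge1$ with $wW_j\le1$. Markov's inequality gives $\Pr[\tau_w>j]\le\sqrt w\,\rho^j$, so $\mathbf E[\tau_w]=O(\sqrt w)$. Let $H=0$ on $[0,1]$, and

$$H(w)=w-\mathbf E[wW_{\tau_w}]-\gamma\,\mathbf E[\tau_w]\qquad\text{for }w\ge1.$$

The two definitions agree at $w=1$ because $\gamma=h/\mathbf E[\tau]$. Since $0\le wW_{\tau_w}\le1$, we have $w-C'\sqrt w\le H(w)\le w$ for a suitable $C'\ge1$. Conditioning on the first step and using $\mathbf E[\xi]=1$ gives

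$$\mathbf E[H(w\xi)]=H(w)+\gamma\qquad\text{for }w\ge1.\tag{B.1}$$

We show next that $H$ is non-decreasing. Let $w\ge w'\ge1$. Start two processes at $V_0=w$ and $V_0'=w'$, and update both by $v\mapsto\max\{1,v\xi\}$ with the same factors $\xi$. By (B.1),

$$H(w)-H(w')=\mathbf E[H(V_j)-H(V_j')]\qquad\text{for every }j.$$

From time $\tau_w$ on, the processes coincide. Before that time, $V_j=wW_j\ge V_j'$, and so $H(V_j)-H(V_j')\ge-C'\sqrt{wW_j}$. Hence $H(w)-H(w')\ge-C'\sqrt w\,\rho^j$. Letting $j\to\infty$ proves monotonicity.

In particular, $H\ge0$. For $w<1$, monotonicity and (B.1) give $0\le\mathbf E[H(w\xi)]\le\mathbf E[H(\xi)]=\gamma$. Together with (B.1), this proves the lemma. ∎
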